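\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\epsilon}

\title{Hidden Bumps and Tight Mixing Lower Bounds\\ for Exact First-Order Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Markov chains which leave $\exp(-f)$ exactly invariant for every $f:\R^d\to\R$ of condition number $\kappa$, and which make polylogarithmically many value and gradient queries per step. We show that every reversible chain of this kind needs $\tilde\Omega(\kappa\sqrt d)$ steps to mix from a warm start, whatever its proposal and acceptance rule.\footnote{The notation $\tilde O,\tilde\Omega$ suppresses powers of $\log(\kappa d)$. We assume $\log\kappa\le cd$ for a small constant $c$; Theorem~\ref{thm:main} gives the exact conditions.} This bound was known for the Metropolis-adjusted Langevin algorithm, which attains it. Our result confirms the suggestion of Lee, Shen and Tian \cite{LST20} that Metropolized first-order methods must depend linearly on $\kappa$, and determines the accompanying power of $d$. For chains which see gradients but no values, we show that the optimal rate is $\kappa d$. For non-reversible chains, possibly with momentum, we obtain the lower bounds $\tilde\Omega(\sqrt\kappa d^{1/4})$ and $\tilde\Omega(\sqrt{\kappa d})$ in the two oracle models.
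\end{abstract}

\section{Introduction}

The Metropolis filter is the standard way to remove the bias of a sampling algorithm. It turns a proposal into a Markov chain whose stationary distribution is exactly the target, so that accuracy is only a matter of running the chain for longer. Since nearly any proposal can be filtered, there are many such chains, and a lower bound for one of them says little about the next.

This paper bounds how fast \emph{any} of them can mix, when each step uses a small amount of first-order information. Our targets are densities proportional to $\exp(-f)$ on $\R^d$, where $f$ is $L$-smooth and $\mu$-strongly convex, with condition number $\kappa=L/\mu$.

\subsection{Previous work}

The best understood chain in this setting is Metropolized Hamiltonian Monte Carlo (HMC) with one leapfrog step, equivalently the Metropolis-adjusted Langevin algorithm (MALA). Building on \cite{DCWY18}, Lee, Shen and Tian \cite{LST20} proved that it mixes in $\tilde O(\kappa d)$ steps, from starting distributions which may be exponentially warm. They showed that large steps are rejected on a quadratic, and took this as evidence that standard Metropolized first-order methods cannot avoid the factor $\kappa$. They also asked for the right dependence on $d$.

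For MALA itself these questions have been answered. From a constant-warm start its minimax mixing time is $\kappa\sqrt d$ up to logarithms \cite{CLA21,WSC22}. With a fixed step size and a worst-case exponentially warm start it is $\kappa d$ \cite{LST21}; that paper also has lower bounds for multi-step HMC. All of these lower bounds are proved by computing the acceptance probability of a given proposal, and they can be sensitive to small changes of the algorithm. For example, at fixed $\kappa$, randomizing the step size raises the worst-case spectral gap from about $1/d$ to about $1/\sqrt d$ \cite{Qin26}.

Query lower bounds apply to all algorithms, but they are much smaller. Gaussian targets force about $\min(\sqrt\kappa\log d,d)$ queries \cite{CDL23}. At $\kappa=2$ the query complexity is superpolylogarithmic \cite{ZS26} but subpolynomial in $d$ \cite{Ope26}, and is now known to be $\exp((\log d)^{1/2+o(1)})$ \cite{Ser26}. Moreover, an approximately stationary, non-reversible chain samples from a warm start with $\tilde O(\sqrt\kappa d^{1/4})$ gradients \cite{CCLZ26}. Thus neither factor of $\kappa\sqrt d$ is inherent in sampling, and we are led to the following question.

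\begin{question}\label{q:main}
Can a better proposal or filter, using few queries per step, improve on the mixing time $\kappa\sqrt d$?
\end{question}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Chains} & \textbf{Lower bound} & \textbf{Matching upper bound}\\ \hline
MALA & $\kappa\sqrt d$ \cite{WSC22} & \cite{WSC22}\\ \hline
All exact reversible & $\kappa\sqrt d$ (this paper) & \cite{WSC22}\\ \hline
All exact reversible, gradients only & $\kappa d$ (this paper) & Proposition~\ref{prop:upper}\\ \hline
All exact & $\sqrt\kappa d^{1/4}$ (this paper) & not claimed\\ \hline
All exact, gradients only & $\sqrt{\kappa d}$ (this paper) & not claimed\\ \hline
\end{tabular}
\caption{Mixing times from a constant-warm start with polylogarithmically many queries per step, up to logarithmic factors.}
\label{tb:results}
\end{table}

\subsection{Our contribution}

We answer Question~\ref{q:main} in the negative, up to logarithms. Call a chain \emph{exact} if its stationary distribution is the target for every admissible $f$. We prove that an exact reversible chain with $K$ queries per step needs
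\[\Omega\left(\frac{\kappa\sqrt d}{K^{10}\log^2(\kappa d)}\right)\]
steps from a $4$-warm start.\footnote{The formal statement is Theorem~\ref{thm:main}. We have not optimized the power of $K$. Some power is necessary, as several MALA steps can be bundled into one.} The queries may be adaptive, the computation between them is unrestricted, and the minimizer of $f$ is known. The bound covers, for example, HMC with polylogarithmically many leapfrog steps, multiple-try and delayed-rejection schemes, and random or state-dependent step sizes. The hard potentials also have a Lipschitz Hessian in operator norm, and their distribution does not depend on the chain. Table~\ref{tb:results} lists the variants.

In particular, a guarantee for such a chain which depends on the start only through its warmness, like Proposition 4.5 of \cite{LST20}, can improve on $\kappa d$ by at most a factor $\tilde O(\sqrt d)$. Any polynomial improvement requires function values. To our knowledge, these are the first lower bounds that are simultaneously polynomial in $\kappa$ and $d$ and hold for all exact chains. The proof has two parts, which we describe informally.

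\subsubsection{Exactness limits the step size}

Suppose a chain jumps far from $x$ to $x'$. Add to $f$ a bump which is high at $x'$, zero at $x$, and flat at every queried point. If the chain cannot notice the bump, it sends the same mass to $x'$ as before. The target now has much less mass there, which contradicts exactness. Hiding a function between queries is a classical device in numerical integration \cite{Nov88}, and here it suffices against gradient queries.

A value query does notice the bump. To mask it, we give $f$ a Gaussian random component with correlation length about $d^{1/4}$. At this length the component can have logarithmic variance while its Hessian stays bounded. We then shift the Gaussian coefficients so as to cancel the bump near all queries. The shift depends on the run of the chain, and we control its cost by applying it with both signs. This idea comes from proofs of the Mermin--Wagner theorem \cite{Pfi81,Ric07}. The outcome is that no exact chain moves much farther than $d^{1/4}$ in the stiff directions of $f$.

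Our random component is built from intervals of random projections, as in locality-sensitive hashing \cite{DIIM04}. Perturbing $f$ at the scale of one step appears in \cite{CLA21,LST21}, and Gaussian random potentials appear in \cite{ZS26}.

\subsubsection{A short step cannot be aimed}

The step-size bound does not prevent long moves in the directions where $f$ is flat. We hide three such directions as the kernel of a Gaussian matrix. Using Gaussian conditioning, as in matrix--vector lower bounds \cite{SER18,BHSW20,CDL23}, we show that a step which is short in the stiff directions has only about the overlap of a random vector with this kernel, apart from a multiple of the current state. So the chain moves about $d^{-1/4}$ per step around a sphere of radius about $\sqrt\kappa$, and a reversible chain can only do so diffusively.

The state of the chain is correlated with the random instance. We deal with this by weighting each instance by its normalizing constant, as in the planted models of \cite{AC08}.

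\subsection{Discussion}

Our theorem concerns exact chains with few queries per step and a worst-case warm start. It is not a query lower bound for general algorithms, and it does not address the particular start $\Nor(x^*,L^{-1}I_d)$. We leave two questions.

\begin{question}
Does the bound for reversible chains hold with $K^2$ in place of $K^{10}$?
\end{question}

\begin{question}
Is there an exact chain with $\tilde O(1)$ queries per step which mixes in $\tilde O(\sqrt\kappa d^{1/4})$ steps? The sampler of \cite{CCLZ26} has this rate, but its implementation is only approximately stationary. By our results, an exact chain with this rate must use function values.
\end{question}

\section{Preliminaries}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and for the operator norm of matrices and symmetric tensors. The orthogonal projection onto a subspace $S$ is $P_S$. The letters $c,C$ denote positive universal constants which may change between occurrences. We use standard Gaussian tail and concentration bounds, for which we refer to \cite{Ver18}.

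Let $\F$ be the class of infinitely differentiable $f:\R^d\to\R$ such that
\[\nabla f(0)=0,\qquad \mu I_d\preceq\nabla^2f\preceq LI_d,\qquad \norm{\nabla^3f}\le L^{3/2}.\]
Working in this small class only strengthens a lower bound. We assume $\kappa\ge2$, and by rescaling space we take $L=64$ and $\mu=64/\kappa$. Let $\pi_f$ be the distribution with density proportional to $e^{-f}$. A distribution is \emph{$\beta$-warm} if its density relative to the stationary distribution is at most $\beta$.

\subsection{Algorithms}

\begin{definition}
A \emph{first-order chain} has states $(x,v)$, with a position $x\in\R^d$ and an optional auxiliary variable $v$ in a standard Borel space. It is specified by distributions $\rho_x$ for $v$, which do not depend on $f$, and by a randomized Borel update rule. Given the current state, the rule adaptively queries $(f(q),\nabla f(q))$ at points $q$ of its choice and returns the next state. Let $\Pi_f(dx,dv)=\pi_f(dx)\rho_x(dv)$. The chain
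\begin{enumerate}
\item is \emph{exact} if $\Pi_f$ is stationary for every $f\in\F$;
\item is \emph{reversible} if it is reversible with respect to $\Pi_f$ for every $f\in\F$;
\item has \emph{budget} $K$ if, for every $f\in\F$, a step from $\Pi_f$ makes more than $K$ queries with probability at most $(\kappa d)^{-2}$;
\item is \emph{gradient-only} if its queries return only $\nabla f(q)$.
\end{enumerate}
\end{definition}

For example, MALA is exact and reversible with budget $2$. Metropolized HMC with partial momentum refreshment is exact, with $\rho_x=\Nor(0,I_d)$.

Let $\omega$ be a random seed, independent of everything else, which generates both $v\sim\rho_x$ and the randomness of the rule. For any smooth $f$, let $X_f(x,\omega)$ be the new position if the rule halts within $K$ queries, and let $X_f(x,\omega)=x$ otherwise. Here we extend the rule in any Borel way to answers which no $f\in\F$ could give. Exactness implies that for all $f\in\F$ and Borel $A\subseteq\R^d$,
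\begin{equation}\label{eq:exact}
\int e^{-f(x)}\Pr_\omega\left[X_f(x,\omega)\in A\setminus\{x\}\right]dx\le\int_Ae^{-f(x)}dx.
\end{equation}

\section{The hard distribution}\label{sec:hard}

Fix a budget $K\ge1$ and a failure probability $\delta\in(0,\frac12]$. Let $\Lambda=\log(\kappa d/\delta)$, and assume throughout that
\begin{equation}\label{eq:regime}K^4\Lambda\le c_0d\end{equation}
for a sufficiently small universal constant $c_0$. In particular $d$ is large. With $C_0$ a sufficiently large universal constant, set
\begin{gather*}
n=d-3,\qquad k=K+2,\qquad m=d^8,\qquad M=\lceil\kappa d^3\rceil,\\
\Delta=16k\Lambda,\qquad \sigma^2=8k\Delta,\qquad \ell^2=C_0\sigma\sqrt{d\Lambda},\qquad R=15k^2\ell.
\end{gather*}
Here $\Delta$ will be the height of the bump, $\sigma$ and $\ell$ the amplitude and correlation length of the random component, and $R$ the bound on the step size. By \eqref{eq:regime}, $\Delta\le\sigma^2\le d$ and $15k^2\le d$. The proofs of the next two lemmas are routine, and are deferred to Appendix~\ref{app:deferred}.

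\begin{lemma}\label{lem:directions}
There are $w_1,\dots,w_m\in\R^n$ of norm $\sqrt n$ such that for all unit vectors $e$ and all $t>0$,
\[\frac1m\#\{j:|\inprod{w_j}{e}|\le t\}\le t+d^{-3},\qquad \frac1m\sum_j\inprod{w_j}{e}^6\le16.\]
\end{lemma}

Fix such vectors and let $\lambda_j(y)=\inprod{w_j}{y}/\ell$. Fix a smooth $\chi:\R\to[0,1]$, supported in $[-\frac34,\frac34]$, with $\sum_{b\in\mathbb Z}\chi(t-b)=1$ for all $t$. For a coefficient vector $\xi=(\xi_{jb})$, indexed by $1\le j\le m$ and integers $|b|\le M$, define on $\R^n$ the function
\[\phi_\xi(y)=\frac{\sigma}{\sqrt m}\sum_{j,b}\xi_{jb}\,\chi(\lambda_j(y)-b)=:\inprod{a(y)}{\xi}.\]
Note that $\norm{a(y)}\le\sigma$, and that $\phi_\xi$ is constant near $y=0$. We say that $y$ \emph{touches} $(j,b)$ if $|\lambda_j(y)-b|<1$. A point touches at most two pairs for each $j$, and only these pairs affect $\phi_\xi$ near that point. Define the seminorm
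\[\norm{\xi}_*=\sup_y\max\left\{\norm{\nabla^2\phi_\xi(y)},\norm{\nabla^3\phi_\xi(y)}\right\}.\]

\begin{lemma}\label{lem:regular}
If $\norm{s}\le\sqrt d$ then $\norm{s}_*\le\frac18$. If $\xi$ is standard Gaussian, then $\norm{\xi}_*\le\frac18$ with probability at least $1-e^{-d}$.
\end{lemma}

For a matrix $B\in\R^{n\times d}$, our potential is
\[f_{B,\xi}(x)=\frac\mu2\norm{x}^2+\frac12\norm{Bx}^2+\phi_\xi(Bx).\]
Suppose $\norm B\le4$, and replace $\phi_\xi$ by any smooth function which has zero gradient at the origin and second and third derivatives of norm at most $1$. The resulting potential has Hessian between $\mu I_d$ and $(\mu+32)I_d\preceq 64I_d$, and third derivative of norm at most $64$. It therefore lies in $\F$. In particular $f_{B,\xi}\in\F$ if $(B,\xi)$ is \emph{regular}, by which we mean
\[\operatorname{rank}B=n,\qquad\norm B\le4,\qquad\norm\xi_*\le\tfrac14.\]

Let $\gamma$ be the law under which the entries of $B$ are $\Nor(0,1/d)$ and those of $\xi$ are $\Nor(0,1)$, all independent. We draw the instance and the position together, from the probability measure
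\begin{equation}\label{eq:planted}\PP(dB,d\xi,dx)\propto e^{-f_{B,\xi}(x)}\,\gamma(dB,d\xi)\,dx.\end{equation}
The total mass is finite, since $\E_\gamma e^{-\phi_\xi(y)}=e^{\norm{a(y)}^2/2}\in[1,e^{\sigma^2/2}]$. Given $(B,\xi)$, the position has law $\pi_{f_{B,\xi}}$. We include the independent seed $\omega$ in $\PP$.

\begin{lemma}\label{lem:planted}
Under $\PP$, given $(\xi,x,Bx)$, the restriction of $B$ to $x^\perp$ has independent $\Nor(0,1/d)$ entries in any orthonormal basis. Moreover, $(B,\xi)$ is regular with probability at least $1-e^{-4\Lambda}$.
\end{lemma}
\begin{proof}
For fixed $(\xi,x)$, the weight in \eqref{eq:planted} depends on $B$ only through $Bx$, which under $\gamma$ is independent of $BP_{x^\perp}$. This proves the first claim, and shows that $\norm{BP_{x^\perp}}\le3$ except with probability $e^{-d/2}$.

Given $x$, the law of $y=Bx$ is a centered isotropic Gaussian of variance at most $\norm x^2/d$, reweighted by a factor in $[1,e^{\sigma^2/2}]$. Hence
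\[\PP[\norm{y}>2\norm x]\le e^{\sigma^2/2}\Pr[\chi^2_d>4d]\le e^{d/2-0.8d}.\]
Outside these two events $\norm B^2\le4+9$. Given $(B,x)$, we have $\xi\sim\Nor(-a(y),I)$ with $\norm{a(y)}\le\sqrt d$. So $\norm\xi_*\le\frac14$ except with probability $e^{-d}$, by Lemma~\ref{lem:regular}. Finally, $B$ has full rank almost surely. The failure probabilities sum to at most $e^{-4\Lambda}$ by \eqref{eq:regime}.
\end{proof}

Against gradient-only chains we use the same construction with $\xi=0$. Lemma~\ref{lem:planted} holds in that case with the same proof.

\section{Step-size bound for exact chains}\label{sec:step}

In this section we prove the following. Write $x'=X_{f_{B,\xi}}(x,\omega)$.

\begin{theorem}[Exact chains take short steps]\label{thm:step}
For every exact first-order chain with budget $K$,
\[\PP\left[(B,\xi)\text{ is regular and }\norm{B(x'-x)}>R\right]\le e^{-4\Lambda},\qquad\text{where }R^2=O(K^5\Lambda\sqrt d).\]
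For gradient-only chains, with $\xi=0$, the same holds with a radius satisfying $R^2=O(K^2\Lambda)$.
\end{theorem}

\subsection{Hiding a bump}

Fix a smooth $H:\R\to[0,1]$ equal to $1$ on $(-\infty,-\frac12]$ and to $0$ on $[\frac12,\infty)$. For $z\in\R^n$ and an integer $i\ge1$, define the bump
\[h_{z,i}(y)=\Delta\cdot H\left(\frac{\norm{y-z}}{\ell}-2i\right).\]
It equals $\Delta$ when $\norm{y-z}\le1$, and vanishes when $\norm{y-z}\ge(2i+\frac12)\ell$. Since it varies only where $\norm{y-z}\ge\ell\ge1$, its second and third derivatives have norm at most $C\Delta/\ell^2\le\frac14$.

Given points $y_1,\dots,y_k\in\R^n$, let $r_t=\norm{y_t-z}/\ell$, and call $i$ \emph{free} if $|r_t-2i|>\frac12$ for all $t$. Each point rules out at most one $i$. If $i$ is free, then $h_{z,i}$ is constant near each $y_t$, with value $\Delta u_t$ for a \emph{label} $u_t\in\{0,1\}$.

We next imitate the bump, near the given points, by a small change of coefficients. Given points and labels, call $j$ \emph{clean} if no pair $(j,b)$ with $b\in\mathbb Z$ is touched by two points with different labels. Let $m'$ be the number of clean indices, and define the \emph{shift} $s$ by
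\begin{equation}\label{eq:shift}
s_{jb}=\begin{cases}\dfrac{\Delta\sqrt m}{\sigma m'}&\text{if $j$ is clean and $(j,b)$ is touched by a point with label $1$,}\\[1ex]0&\text{otherwise.}\end{cases}
\end{equation}
The shift is determined by the points and labels, and it takes only finitely many values.

\begin{lemma}\label{lem:hide}
Let $\norm z\le\sqrt{\kappa d}+1$. For any $y_1,\dots,y_k$ there is a free $i\le7k^2$ whose shift satisfies $\norm s^2\le\Delta/2$, and $\phi_s=h_{z,i}$ in a neighborhood of each $y_t$.
\end{lemma}
\begin{proof}
At least $6k^2$ indices $i\le7k^2$ are free. For each of them, let
\[\Sigma_i=\sum_{t,t':\,r_t<2i<r_{t'}}\frac{2}{r_{t'}-r_t}.\]
A pair with $g=r_{t'}-r_t$ contributes only if $g>1$, and then to at most $g/2+1\le3g/2$ indices. Its total contribution is thus at most $3$. There are at most $k^2/2$ pairs, so some free $i$ has $\Sigma_i\le\frac14$. Fix this $i$.

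If $y_t$ and $y_{t'}$ touch the same $(j,b)$, then $|\inprod{w_j}{y_t-y_{t'}}|<2\ell$. Since $\norm{y_t-y_{t'}}\ge\ell g$, Lemma~\ref{lem:directions} shows that this happens for at most a fraction $2/g+d^{-3}$ of the indices $j$. The fraction of indices which are not clean is therefore at most $\Sigma_i+k^2d^{-3}\le\frac12$. The shift has at most $2km'$ nonzero entries, so
\[\norm s^2\le\frac{2k\Delta^2m}{\sigma^2m'}\le\frac{4k\Delta^2}{\sigma^2}=\frac\Delta2.\]

A point with label $0$ touches no pair with $s_{jb}\neq0$, so $\phi_s=0$ near it. A point with label $1$ has norm at most $\sqrt{\kappa d}+1+14k^2\ell$, so every pair it touches has $|b|\le M$. For each clean $j$, these pairs all carry the same coefficient, and their functions $\chi(\lambda_j(\cdot)-b)$ sum to $1$ near the point. Thus each clean $j$ contributes $\Delta/m'$, and $\phi_s=\Delta$ near the point.
\end{proof}

\subsection{Proof of the step-size bound}

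\begin{proof}[Proof of Theorem~\ref{thm:step}]
Condition on $B$, which we may assume has full rank and $\norm B\le4$, and write $f_\xi=f_{B,\xi}$. With respect to Lebesgue measure and the law of $\omega$, the triple $(\xi,x,\omega)$ has density
\[p(\xi,x)\propto\exp\left(-\tfrac12\norm\xi^2-f_\xi(x)\right).\]

\paragraph{Splitting the event.} If $\norm{Bx'}>\sqrt{\kappa d}$ then $\norm{x'}>2\sqrt{d/\mu}$. For $f\in\F$, strong logconcavity gives $\E_{\pi_f}\norm x\le\sqrt{d/\mu}$, and hence $\pi_f(\norm x>2\sqrt{d/\mu})\le e^{-d/2}$ by concentration. By \eqref{eq:exact}, we may discard this case at a cost of $e^{-d/2}$. It remains to bound the probability that $(B,\xi)$ is regular, $\norm{B(x'-x)}>R$, and $\norm{Bx'}\le\sqrt{\kappa d}$. On this event $x'\ne x$, so the rule halts within $K$ queries.

Fix a Borel map $z(\cdot)$ from $\R^n$ to a countable set with $\norm{z(y)-y}\le1$. The sets $A_z=\{q:z(Bq)=z\}$ partition $\R^d$. Let $y_1,\dots,y_k$ be the images under $B$ of the origin, of $x$, and of the queries in order, padded with zeros if necessary. Apply Lemma~\ref{lem:hide} to these points with $z=z(Bx')$, and take the least valid $i$. This splits our event into at most $7k^22^k$ events, according to $i$ and the label vector $u$. Fix one of them and call it $E$. On $E$ the point $Bx$ has label $0$, because $\norm{Bx-z}>R-1\ge(14k^2+\frac12)\ell$.

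\paragraph{Shifting with both signs.} On $E$, let $s=s(\xi,x,\omega)$ be the shift \eqref{eq:shift}, and define
\[T_\pm(\xi,x,\omega)=(\xi\pm s,x,\omega).\]
We claim that both maps are injective on $E$. Given $(\xi',x,\omega)=T_\pm(\xi,x,\omega)$, run the rule from $(x,\omega)$ on $f_{\xi'}$, but add $\mp\Delta u_t$ to the value returned at the query with index $t$. This is possible because $u$ is fixed on $E$. Near that query of the original run, $f_{\xi'}=f_\xi\pm\Delta u_t$. By induction, the modified run makes the same queries and receives the same answers as the run on $f_\xi$. It thus recovers $y_1,\dots,y_k$, hence $s$, and hence $\xi$.

Each $T_\pm$ is therefore an injective map which acts as a translation in $\xi$ on each of finitely many Borel pieces, so it preserves the reference measure. As $Bx$ has label $0$, we have $f_{\xi\pm s}(x)=f_\xi(x)$, and so
\[p(\xi,x)=e^{\norm s^2/2}\sqrt{p(\xi+s,x)\,p(\xi-s,x)}.\]
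Integrating over $E$ and applying Cauchy--Schwarz,
\begin{equation}\label{eq:cs}\PP(E)\le e^{\Delta/4}\sqrt{\PP(T_+E)\,\PP(T_-E)}\le e^{\Delta/4}\sqrt{\PP(T_-E)}.\end{equation}

\paragraph{Using exactness.} For any $\xi'$ and $z$, let $g_{\xi',z}(q)=f_{\xi'}(q)+h_{z,i}(Bq)$. Suppose that $(\xi',x,\omega)=T_-(\xi,x,\omega)$ for a point of $E$, and let $z=z(Bx')$ be the center obtained from the run on $f_\xi$. Then
\[g_{\xi',z}(q)=f_\xi(q)+(h_{z,i}-\phi_s)(Bq),\]
which coincides with $f_\xi$ near the origin, near $x$, and near every query. The second and third derivatives of $\phi_\xi-\phi_s+h_{z,i}$ have norm at most $\frac14+\frac18+\frac14$, by Lemma~\ref{lem:regular}, and its gradient at the origin is zero. We conclude that
\[g_{\xi',z}\in\F,\qquad g_{\xi',z}(x)=f_{\xi'}(x),\qquad X_{g_{\xi',z}}(x,\omega)=x'\in A_z\setminus\{x\}.\]
For every fixed $\xi'$, we now apply \eqref{eq:exact} to each $g_{\xi',z}$ which lies in $\F$. Since $g_{\xi',z}=f_{\xi'}+\Delta$ on $A_z$,
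\[\int e^{-f_{\xi'}(x)}\Pr_\omega\left[(\xi',x,\omega)\in T_-E\right]dx\le\sum_z\int_{A_z}e^{-g_{\xi',z}}=e^{-\Delta}\int e^{-f_{\xi'}}.\]
Integrating against $e^{-\norm{\xi'}^2/2}d\xi'$ gives $\PP(T_-E)\le e^{-\Delta}$. By \eqref{eq:cs}, $\PP(E)\le e^{-\Delta/4}=e^{-4k\Lambda}$. The first claim follows, because $k\ge3$ and \eqref{eq:regime} give
\[e^{-d/2}+7k^22^ke^{-4k\Lambda}\le e^{-4\Lambda}.\]

\paragraph{Gradient-only chains.} Let $f=f_{B,0}$, and use the bumps $h_{z,i}$ with the parameters $\Delta=6\Lambda$ and $\ell^2=C_0\Delta$. Their second and third derivatives again have norm at most $\frac14$. Set $R=4k\ell$. On the event $\norm{B(x'-x)}>R$, let $z=z(Bx')$ and choose the least free index $i$, so that $i\le k+1$. Then $g=f+h_{z,i}(B\,\cdot)$ lies in $\F$, satisfies $g(x)=f(x)$, and has the same gradients as $f$ at all queries. Hence $X_g(x,\omega)=x'$. Applying \eqref{eq:exact} and summing over $z$ as above bounds the probability by $e^{-\Delta}$ for each $i$. The total is at most $(k+1)e^{-6\Lambda}\le e^{-4\Lambda}$.
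\end{proof}

\section{Mixing time lower bounds}

\subsection{Overlap with a hidden kernel}

We first show that few matrix--vector products cannot find a vector whose component in the kernel of a Gaussian matrix is large compared to its image.

\begin{lemma}\label{lem:kernel}
Let $G\in\R^{(d-4)\times(d-1)}$ have independent $\Nor(0,1/d)$ entries, and let $2\le p\le3K$. An algorithm makes at most $p$ adaptive products with $G$ or $G^\top$, the last of which is $Gq$. With probability at least $1-e^{-4\Lambda}$,
\[\norm{P_{\ker G}\,q}^2\le\frac{Cp^5\Lambda}{d}\norm{Gq}^2.\]
\end{lemma}
\begin{proof}
Fix the randomness of the algorithm. Let
\[W=\begin{pmatrix}0&G^\top\\G&0\end{pmatrix}\qquad\text{act on }\R^{d-1}\oplus\R^{d-4}.\]
By Gram--Schmidt and padding, we may assume that the algorithm computes $Wq_1,\dots,Wq_p$ for orthonormal vectors $q_t$, each lying in one of the two summands, and that $q$ lies in their span. Let $g_t$ be the component of $Wq_t$ orthogonal to $q_1,\dots,q_t$. Let $\K_t$ be the span of $q_1,g_1,\dots,q_t,g_t$. Let $z_t$ be the normalized component of $q_t$ orthogonal to $\K_{t-1}$, and omit $z_t$ if that component is zero. Write $Q,N,Z$ for the matrices with columns $q_t,g_t,z_t$ respectively. The columns of $Y=[Z,N]$ span $\K_p$, and those of $Z$ are orthonormal.

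\paragraph{Probabilistic estimates.} Given the first $t-1$ answers, the compression of $G$ to the orthogonal complements of the previous queries, on both sides, is again a Gaussian matrix with variance $1/d$. This follows by induction from rotation invariance, and it has two consequences.

First, $g_t$ is conditionally an isotropic Gaussian of variance $1/d$ on a subspace of dimension between $d-4-p$ and $d$. So, with failure probability $e^{-10\Lambda}$ each, the quantities $\norm{g_t}^2-1$, $\inprod{g_t}{g_{t'}}$ for $t'<t$, and $\inprod{g_t}{z_{t'}}$ for $t'\le t$ are $O(\sqrt{\Lambda/d})$. For $t'>t$ we have $\inprod{g_t}{z_{t'}}=0$. On these events, \eqref{eq:regime} gives
\begin{equation}\label{eq:gram}\norm{Y^\top Y-I}\le Cp\sqrt{\Lambda/d}\le\eps:=\frac1{4p}.\end{equation}

Second, the conditional law of $G$ is invariant under $G\mapsto GO$, for every orthogonal map $O$ of $\R^{d-1}$ which fixes $\K_{t-1}\cap\R^{d-1}$ pointwise. If $z_t\in\R^{d-1}$, it follows that $\norm{P_{\ker G}z_t}$ is distributed as the projection length of an independent uniform unit vector from a subspace of dimension at least $d/2$. As $\dim\ker G=3$, this length is $O(\sqrt{\Lambda/d})$ except with probability $e^{-10\Lambda}$. If $z_t$ lies in the other summand, it is orthogonal to $\ker G$. Hence
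\begin{equation}\label{eq:fresh}\norm{Z^\top u}^2\le Cp\Lambda/d\qquad\text{for all unit }u\in\ker G.\end{equation}
A union bound over $O(p^2)$ events shows that \eqref{eq:gram} and \eqref{eq:fresh} hold with probability at least $1-e^{-4\Lambda}$. The rest of the proof is linear algebra.

\paragraph{A triangular identity.} The matrix $A=Q^\top N$ is strictly lower triangular, and $\norm A^2\le1+\eps$. By symmetry of $W$ and $\inprod{q_t}{Wq_t}=0$,
\begin{equation}\label{eq:tri}WQ=N+QA^\top.\end{equation}
Since $A^p=0$, the Neumann series of $(I+A^2)^{-1}$ has at most $\lceil p/2\rceil$ nonzero terms, each of norm at most $(1+\eps)^{p/2}\le e^{1/8}$. Thus $\norm{(I+A^2)^{-1}}\le p$.

Write $q=Q\theta$. Multiplying \eqref{eq:tri} by $N^\top$ gives
\[(I+A^2)^\top\theta=N^\top Wq-(N^\top N-I)\theta.\]
Therefore $\norm\theta\le p(\sqrt{1+\eps}\norm{Gq}+\eps\norm\theta)$, and so
\begin{equation}\label{eq:qnorm}\norm\theta\le2p\norm{Gq}.\end{equation}

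Next, let $u\in\ker G$ be a unit vector, and put $\alpha=Q^\top u$ and $\bar u=P_{\K_p}u$. Transposing \eqref{eq:tri} and using $Wu=0$ gives $N^\top u=-A\alpha$. By \eqref{eq:gram},
\[(1-\eps)\norm{\bar u}^2\le\norm{Y^\top u}^2\le\norm{Z^\top u}^2+(1+\eps)\norm\alpha^2,\]
so $\norm{\bar u}\le2(\norm{Z^\top u}+\norm\alpha)$. Also by \eqref{eq:gram}, $\bar u=ZZ^\top u+NN^\top u+\eta$ for a vector $\eta$ with $\norm\eta\le\eps\norm{\bar u}$. Applying $Q^\top$ yields
\[(I+A^2)\alpha=Q^\top(ZZ^\top u+\eta).\]
Thus $\norm\alpha\le p\norm{Z^\top u}+\frac12(\norm{Z^\top u}+\norm\alpha)$, and so $\norm\alpha\le3p\norm{Z^\top u}$. With \eqref{eq:qnorm}, we obtain
\[|\inprod uq|=|\inprod\alpha\theta|\le6p^2\norm{Z^\top u}\norm{Gq}.\]
The claim follows from \eqref{eq:fresh}.
\end{proof}

We apply this to one step of the chain. Let $S=\ker B$. The chain can find the direction $P_Sx$ from its own state, so we consider only the part of $S$ orthogonal to $x$.

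\begin{lemma}\label{lem:tangent}
For every first-order chain with budget $K$, with probability at least $1-e^{-4\Lambda}$ under $\PP$,
\[\norm{P_{S\cap x^\perp}\,x'}^2\le\frac{CK^5\Lambda}{d}\norm{B(x'-x)}^2.\]
\end{lemma}
\begin{proof}
Let $y=Bx$ and $\hat y=y/\norm y$. Then
\[B=\hat y(B^\top\hat y)^\top+G,\qquad\text{where }G=P_{y^\perp}BP_{x^\perp}.\]
Condition on $(\xi,x,y,B^\top\hat y,\omega)$. By Lemma~\ref{lem:planted}, $G$ is a Gaussian matrix from $x^\perp$ to $y^\perp$, which have dimensions $d-1$ and $d-4$. A value and gradient of $f_{B,\xi}$ can be computed from one product with $B$ and one with $B^\top$, and hence from one with $G$ and one with $G^\top$. So we can compute $q=P_{x^\perp}x'$, and then $Gq$, with at most $2K+1$ products. Now apply Lemma~\ref{lem:kernel}, noting that $S\cap x^\perp\subseteq\ker G$ and $Gq=P_{y^\perp}B(x'-x)$.
\end{proof}

\subsection{From one step to mixing}

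We can now prove our main result.

\begin{theorem}[Mixing of exact first-order chains]\label{thm:main}
There are universal constants $c_0,c>0$ for which the following holds. Let $\kappa\ge2$, $K\ge1$, $\delta\in(0,\frac12]$ and $\Lambda=\log(\kappa d/\delta)$, with $K^4\Lambda\le c_0d$. Set
\[\tau=\frac{\kappa\sqrt d}{K^{10}\Lambda^2}\quad\text{for value and gradient queries},\qquad\tau=\frac{\kappa d}{K^7\Lambda^2}\quad\text{for gradient-only queries}.\]
For each oracle there is a distribution over potentials $f$ with the following property. For every exact chain with budget $K$, with probability at least $1-\delta$ we have $f\in\F$, and there is a $4$-warm start from which the position $x_N$ after $N$ steps satisfies
\[\norm{\operatorname{Law}(x_N)-\pi_f}_{\textup{TV}}\ge\frac38\qquad\text{for all }N\le\begin{cases}c\,\tau&\text{if the chain is reversible,}\\c\sqrt\tau&\text{in general.}\end{cases}\]
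The same bound holds for any mixture of the laws of $x_N$ over this range of $N$.
\end{theorem}
\begin{proof}
Take $f=f_{B,\xi}$, with $(B,\xi)$ drawn from its marginal under $\PP$. Let $R$ be the radius in Theorem~\ref{thm:step} for the given oracle, and let $r^2=CK^5\Lambda R^2/d$, so that $\mu r^2=O(1/\tau)$. Consider the event that $(B,\xi)$ is not regular or $\norm{P_{S\cap x^\perp}x'}>r$. By Lemma~\ref{lem:planted}, Theorem~\ref{thm:step} and Lemma~\ref{lem:tangent}, it has probability at most $3e^{-4\Lambda}\le\delta(\kappa d)^{-2}$. By Markov's inequality, with probability at least $1-\delta$ its conditional probability given $(B,\xi)$ is at most $(\kappa d)^{-2}$. Fix such an instance; it is necessarily regular.

Let $x_0,x_1,\dots$ be the positions of the chain started from $\Pi_f$. Accounting for steps which exceed the budget,
\begin{equation}\label{eq:onestep}\Pr\left[\norm{P_{S\cap x_0^\perp}\,x_1}>r\right]\le2(\kappa d)^{-2}.\end{equation}
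The space $S$ has dimension $3$, and under $\pi_f$ the projection $P_Sx$ is Gaussian with covariance $\mu^{-1}I_S$. Fix a unit vector $e\in S$ and define
\[\psi(x)=\frac{|\inprod ex|}{\norm{P_Sx}}.\]
Under $\pi_f$, the variable $\psi$ is uniform on $[0,1]$, and $\E\norm{P_Sx}^{-2}=\mu$. If $\vartheta\in[0,\frac\pi2]$ is the angle between the lines spanned by $P_Sx_0$ and $P_Sx_1$, then
\[|\psi(x_1)-\psi(x_0)|\le2\sin\frac\vartheta2\le\sqrt2\sin\vartheta=\sqrt2\,\frac{\norm{P_{S\cap x_0^\perp}\,x_1}}{\norm{P_Sx_1}}.\]
Since $x_1\sim\pi_f$, \eqref{eq:onestep} gives
\[\mathcal E:=\E\left(\psi(x_1)-\psi(x_0)\right)^2\le2\mu r^2+2(\kappa d)^{-2}\le C/\tau.\]

By stationarity and the triangle inequality in $L^2$, we have $\E(\psi(x_N)-\psi(x_0))^2\le N^2\mathcal E$. For a reversible chain the bound improves to $N\mathcal E$, by the spectral theorem and the inequality $1-t^N\le N(1-t)$ on $[-1,1]$. This is the usual square-root gap between reversible and lifted chains \cite{CLP99}. For $c$ small enough, the expectation is at most $\frac1{512}$ throughout the stated range of $N$.

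Finally, start the chain from $\Pi_f$ conditioned on $\psi\le\frac14$, which is $4$-warm. From this start, Markov's inequality gives
\[\Pr\left[\psi(x_N)\ge\tfrac12\right]\le\frac{4\cdot16}{512}=\frac18,\]
whereas $\pi_f(\psi\ge\frac12)=\frac12$. The same set is used for every $N$, so the bound extends to mixtures.
\end{proof}

As the hard distribution does not depend on the chain, a union bound yields a single $f$ which is hard for all chains in any list of fewer than $1/\delta$. Choosing tuning parameters from a polynomial-size grid, with full knowledge of $f$, therefore does not help.

Both reversible bounds are tight up to logarithms when $K=\tilde O(1)$, once $K$ is large enough to run the following chains. By Theorem 1 of \cite{WSC22}, lazy MALA reaches constant total variation error from any $4$-warm start in $O(\kappa\sqrt d\log^3(\kappa d))$ steps. For gradient-only chains, Appendix~\ref{app:upper} gives one which needs $O(\kappa d)$ steps.

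\appendix

\section{A matching gradient-only chain}\label{app:upper}

We combine the random walk Metropolis proposal with the ``uphill'' acceptance rule underlying \cite{PdW12}, which can be simulated from gradients by Poisson thinning.

\begin{proposition}\label{prop:upper}
There is an exact, reversible, gradient-only chain with budget $O(\log^{3/2}(\kappa d))$ and spectral gap $\Omega(1/(\kappa d))$. Its lazy version reaches constant total variation error from any $4$-warm start in $O(\kappa d)$ steps.
\end{proposition}
\begin{proof}
From $x$, draw $\zeta\sim\Nor(0,(Ld)^{-1}I_d)$ and let $\nu=\inprod{\nabla f(x)}{\zeta}_++L\norm\zeta^2$. Draw a Poisson process of rate $\nu$ on $[0,1]$. Mark each of its points $t$ independently with probability $\inprod{\nabla f(x+t\zeta)}{\zeta}_+/\nu$, which is at most $1$ by smoothness. Move to $x+\zeta$ if no point is marked, and stay at $x$ otherwise.

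Let $f_{\min}$ be the minimum of $f$ on the segment from $x$ to $x+\zeta$. By convexity, the move is accepted with probability
\[\exp\left(-\int_0^1\inprod{\nabla f(x+t\zeta)}{\zeta}_+dt\right)=e^{f_{\min}-f(x+\zeta)}.\]
This satisfies detailed balance, so the chain is exact and reversible. By smoothness, $f_{\min}\ge\min\{f(x),f(x+\zeta)\}-\frac L2\norm\zeta^2$. The acceptance probability is therefore at least $e^{-L\norm\zeta^2/2}$ times the Metropolis probability $\min\{1,e^{f(x)-f(x+\zeta)}\}$.

Multiplying the density of $\zeta$ by $e^{-L\norm\zeta^2/2}$ gives $(1+1/d)^{-d/2}\ge e^{-1/2}$ times the density of $\Nor(0,(L(d+1))^{-1}I_d)$. Hence the Dirichlet form of our chain is at least $e^{-1/2}$ times that of random walk Metropolis with this proposal. Theorem 1 of \cite{ALPW24} states that random walk Metropolis with proposal variance $\varsigma^2/(Ld)$ has spectral gap at least $c\varsigma^2e^{-2\varsigma^2}/(\kappa d)$. The gap and mixing bounds follow.

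Finally, a step makes $1+\operatorname{Poisson}(\nu)$ queries. Let $\iota=\log(\kappa d)$. Corollary 3.3 of \cite{LST20} states that $\pi_f(\norm{\nabla f}\ge\sqrt{Ld}+t\sqrt L)\le3e^{-t}$ for all $t>0$. Together with Gaussian tail bounds for $\zeta$, it shows that $\nu=O(\iota^{3/2})$ at stationarity, except with probability $\frac12(\kappa d)^{-2}$. A Poisson tail bound then gives the budget.
\end{proof}

\section{Deferred proofs}\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:directions}]
Draw the $w_j$ independently and uniformly from the sphere of radius $\sqrt n$. The slabs $\{w:|\inprod we|\le t\}$ form a class of VC dimension $O(n)$. So with positive probability, the empirical and true measures of all slabs differ by at most $C\sqrt{n/m}\le d^{-3}$; see \cite[Section 8.3]{Ver18}. For a uniform $w$, the variable $\inprod we$ has density at most $1/\sqrt{2\pi}$, which gives the first claim. Its sixth moment is at most $15$, and $\inprod we^6\le n^3$. Integrating the tail probabilities over $[0,n^3]$ bounds the empirical sixth moment by $15+n^3d^{-3}\le16$.
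\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
For $r\in\{2,3\}$ and a unit vector $e$, we have $\nabla^r\phi_\xi(y)[e,\dots,e]=\inprod{a_r(y,e)}{\xi}$, where
\[a_r(y,e)_{jb}=\frac{\sigma}{\sqrt m\,\ell^r}\inprod{w_j}{e}^r\chi^{(r)}(\lambda_j(y)-b).\]
At most two entries are nonzero for each $j$, and $\ell\ge1$. Lemma~\ref{lem:directions} therefore gives $\norm{a_r(y,e)}\le C\sigma/\ell^2$. The norm of a symmetric tensor is attained on equal arguments, so
\begin{equation}\label{eq:lip}\norm s_*\le C\sigma\ell^{-2}\norm s\qquad\text{for all }s.\end{equation}
Since $\ell^2=C_0\sigma\sqrt{d\Lambda}$, this proves the first claim.

Let $D=m(2M+1)$ be the number of coefficients. Consider the hyperplanes $\{\lambda_j=i/D\}$, for all $j$ and all integers $|i|\le(M+1)D$. There are at most $3D^2$ of them, so they divide $\R^n$ into at most $(4D^2)^n$ closed regions. On each region, every $\lambda_j$ either varies by at most $1/D$, or stays outside $(-M-1,M+1)$, where all of its terms vanish. Hence $a_r(\cdot,e)$ varies by at most $C\sigma/(\ell^2D)$ on each region, for every unit $e$.

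Choose one point in each region, and a $\frac16$-net of the unit sphere with at most $13^n$ points. The norm of a symmetric tensor of order at most $3$ is at most twice the largest absolute value of its form on this net. Thus
\[\norm\xi_*\le2\max|\inprod{a_r(y,e)}{\xi}|+\frac{C\sigma}{\ell^2D}\norm\xi,\]
where the maximum is over at most $2(52D^2)^n$ choices of $(r,y,e)$. Since $\log D=O(\Lambda)$, a standard Gaussian $\xi$ satisfies $\E\norm\xi_*\le C\sigma\ell^{-2}\sqrt{d\Lambda}$. By \eqref{eq:lip} and Gaussian concentration, the same bound holds for $\norm\xi_*$ itself, with a larger constant, except with probability $e^{-d}$. This bound is at most $\frac18$ when $C_0$ is large enough.
\end{proof}

\end{document}
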